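\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\DeclareMathOperator{\sat}{sat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rs}{\mathcal{R}_*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of a Stability Bound for Learning-Based Adaptive
Control of Stochastic Linear Systems with Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the high probability stability bound of Siriya, Zhu,
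Ne\v{s}i\'c and Pu for saturated certainty-equivalent control of an unknown
linear system. The bound assumes a reachable system with $\|A\|\le1$, i.i.d.\
sub-Gaussian disturbances, independent bounded excitation, a saturation level
that dominates the noise, and a small-ball condition on the data. We give a
short, self-contained proof under the same assumptions. A convex combination
replaces the perturbation analysis of the controller, and a direct estimate of
the least squares cost replaces the finite sample identification theorem. The
proof includes singular $A$, for which a lemma of the original argument can
fail.
\end{abstract}

\section{Introduction}

An adaptive controller has to stabilize a plant while it is still learning the
model. With bounded inputs and unbounded disturbances, the state can move
arbitrarily far from the origin, and the controller can pull it back only by a
bounded amount per step. A stability proof must show that this pull survives an
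error in the model, however large the state is.

For known Lyapunov stable systems, Ramponi et al.\ \cite{ramponi} obtained mean
square boundedness with a saturated deadbeat controller. Chatterjee and Lygeros
\cite[Proposition~8]{chatterjee} used the function $e^{|x|}$ to obtain
exponential tails for orthogonal $A$ and Gaussian noise. Both results need
sufficient control authority. Siriya, Zhu, Ne\v{s}i\'c and Pu treated unknown
systems, first in the scalar case \cite{scalar} and then in any dimension
\cite{source}. The main theorem of \cite{source} is the subject of this note.
Its proof passes through ten lemmas, four propositions and an intermediate
theorem. One of the propositions is the identification theorem of Simchowitz
et al.\ \cite[Theorem~2.4]{simchowitz}, which is quoted, and eight of the lemmas
serve to compare the applied control with the control for the true model. Later
work covers classes of nonlinear systems \cite{framework} and a predictive
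control scheme \cite{lei}. It uses regularized rather than ordinary least
squares, and relies on Gram matrix estimates, burn-in times and stochastic
Lyapunov functions. We know of no earlier simplification of the proof in
\cite{source}.

We prove \cite[Theorem~1]{source}, under its original assumptions
(Assumptions~\ref{as:noise}--\ref{as:bmsb} below), from one proposition and one
lemma. There are two simplifications.

Firstly, we never compare two controls. Saturation multiplies the linear
control by a scalar in $(0,1]$, so the next noise-free state is a convex
combination of the open-loop state and the unsaturated closed-loop state. The
open loop does not expand, and the unsaturated loop nearly vanishes when the
estimate is good. The triangle inequality then gives the drift.

Secondly, we need only one fixed estimation accuracy. It is then enough to show
that all parameters on one sphere around the true parameter fit the data worse
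than the true parameter does. This takes a Chernoff bound and a finite net. No
Gram matrix is inverted, and no error rate or burn-in inequality has to be
solved.

The plan of waiting for accurate estimates and then bounding an exponential
moment is that of \cite{source}, and the individual devices are known. Viewing
saturation as a variable gain is standard in constrained control \cite{hu}. The
reduction to a sphere is the usual convexity argument \cite{hjort}. Balancing
the noise term against the quadratic term is the offset method
\cite{liang,ziemann}, and the blockwise Chernoff estimate and its use with a net
follow \cite{simchowitz}. The last step uses a recursion of Lindley type
\cite{lindley}. Our contribution is to combine these into a short proof. No
result of the cited papers is assumed.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
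norm, and $M^\dagger$ for the Moore--Penrose inverse. Also
$\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Saturation at level $D>0$ is the map
$\sat_D(u):=Du/\max(D,|u|)$.

\section{Problem Setup}

The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+BU_t+W_t,\quad t\in\N_0,\qquad X_0=x_0,
\end{equation}
with $X_t,W_t\in\R^n$ and $U_t\in\R^m$. The parameter $\theta_*=[A,B]$ is
unknown, and the inputs must obey $|U_t|\le U_{\max}$. Put
$\mathcal R_\kappa(A,B):=[B,\ AB,\ \dots,\ A^{\kappa-1}B]$.

\begin{assumption}\label{as:noise}
The $W_t$ are i.i.d., mean-zero and sub-Gaussian: for some $\sigma>0$,
$\E[e^{u^\top W_t}]\le e^{\sigma^2|u|^2/2}$ for all $u\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:reach}
$\|A\|\le1$, and $\Rs:=\mathcal R_\kappa(A,B)$ has rank $n$ for a given
$\kappa\le n$.
\end{assumption}

In \cite{source} the disturbance is also required to have unbounded support.
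We allow this but do not need it.

\section{Method and Main Result}

We recall the controller of \cite{source}. Fix $C\in(0,U_{\max})$ and put
$D=U_{\max}-C$. With $Z_t=(X_{t-1},U_{t-1})\in\R^{n+m}$, let
\begin{equation}\label{eq:ols}
\hat\theta_T\in\operatorname*{arg\,min}_{\theta\in\R^{n\times(n+m)}}
\sum_{t=1}^T|X_t-\theta Z_t|^2
\end{equation}
be any minimizer chosen measurably from the data. Set
$\bar X_\tau=X_{\kappa\tau}$ and $\bar\theta_\tau=\hat\theta_{\kappa\tau}$,
where $\bar\theta_0$ is an arbitrary initial guess. For $\theta=[A',B']$, let
$g(\theta):=\mathcal R_\kappa(A',B')^\dagger(A')^\kappa$. The inputs are
computed $\kappa$ at a time:
\begin{equation}\label{eq:control}
\begin{bmatrix}U_{\kappa(\tau+1)-1}\\ \vdots\\ U_{\kappa\tau}\end{bmatrix}
=\sat_D\bigl(-g(\bar\theta_\tau)\bar X_\tau\bigr)
+\begin{bmatrix}V_{\kappa(\tau+1)-1}\\ \vdots\\ V_{\kappa\tau}\end{bmatrix}.
\end{equation}

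\begin{assumption}\label{as:excite}
The excitation $(V_t)_{t\in\N_0}$ is i.i.d., is independent of
$(W_t)_{t\in\N_0}$, and satisfies $|V_t|\le C$.
\end{assumption}

In particular $|U_t|\le U_{\max}$. Applying \eqref{eq:plant} $\kappa$ times
gives
\begin{equation}\label{eq:loop}
\bar X_{\tau+1}=F_{\bar\theta_\tau}(\bar X_\tau)+\bar V_\tau+\bar W_\tau,
\qquad F_\theta(x):=A^\kappa x+\Rs\sat_D(-g(\theta)x),
\end{equation}
where
\[
\bar V_\tau=\sum_{i=0}^{\kappa-1}A^iBV_{\kappa(\tau+1)-1-i},\qquad
\bar W_\tau=\sum_{i=0}^{\kappa-1}A^iW_{\kappa(\tau+1)-1-i}.
\]
The numbers $M_{\bar V}=\ln\E[e^{|\bar V_\tau|}]$ and
$M_{\bar W}=\ln\E[e^{|\bar W_\tau|}]$ are finite and nonnegative.

\begin{assumption}\label{as:level}
$D/\|\Rs^\dagger\|>M_{\bar V}+M_{\bar W}$.
\end{assumption}

\begin{definition}[{\cite[Definition~2.1]{simchowitz}}]
Let $k\in\N$, $\Gamma_{\rm sb}\succ0$ and $p\in(0,1]$. The process
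$(Z_t)_{t\in\N}$ satisfies the $(k,\Gamma_{\rm sb},p)$-\emph{block martingale
small-ball} (BMSB) condition if, for each unit vector $\zeta$, the process
$(\zeta^\top Z_t)$ is adapted to a filtration $(\mathcal F_t)_{t\in\N_0}$ for
which
\[
\frac1k\sum_{i=1}^kP\Bigl(|\zeta^\top Z_{j+i}|\ge
\sqrt{\zeta^\top\Gamma_{\rm sb}\zeta}\Bigm|\mathcal F_j\Bigr)\ge p
\quad\text{a.s., for all }j\in\N_0.
\]
\end{definition}

\begin{assumption}\label{as:bmsb}
There are constants $k,\Gamma_{\rm sb},p$ for which $(Z_t)_{t\in\N}$ satisfies
the BMSB condition.
\end{assumption}

\begin{remark}
As in the proofs of \cite{source}, the constants in Assumption~\ref{as:bmsb} do
not depend on $x_0$, and the independence in Assumption~\ref{as:excite} is
between the two whole sequences. The formula for $\bar W_\tau$ printed in
\cite{source} has $\Rs$ in place of $\mathcal R_\kappa(A,I)$. We use the formula
that \eqref{eq:plant} gives.
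\end{remark}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:bmsb}, there are $\lambda\in(0,1)$,
$N_1,N_3>0$ and $N_2:\R^n\to\R_{\ge0}$ with the following property. For every
$x_0\in\R^n$, $\delta\in(0,1)$ and $\tau\in\N_0$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
|\bar X_\tau|\le\ln\bigl(N_2(x_0)(2/\delta)^{N_1}\lambda^\tau+N_3\bigr)
+\ln(2/\delta).
\end{equation}
\end{theorem}

The term containing $\lambda^\tau$ accounts for the initial state and for the
time spent learning. Once it has decayed, the bound no longer depends on $x_0$.

\section{Proof of Main Result}

Section~\ref{sec:est} shows that the last time at which the estimation error
exceeds a fixed $\epsilon$ has an exponential tail. Section~\ref{sec:stab}
finds an $\epsilon$ for which the controller produces a constant drift, and
then proves Theorem~\ref{thm:main}.

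\subsection{Estimation Error Bound}\label{sec:est}

\begin{proposition}\label{prop:est}
Let Assumptions~\ref{as:noise}, \ref{as:reach}, \ref{as:excite} and
\ref{as:bmsb} hold, and let $\epsilon>0$. There are $K\ge1$ and $c>0$ such that,
for all $x_0\in\R^n$ and $s\in\N$,
\[
P\bigl(\|\hat\theta_T-\theta_*\|>\epsilon\text{ for some }T\ge s\bigr)
\le K(1+|x_0|)^2e^{-cs}.
\]
\end{proposition}

\begin{proof}
Fix $T\in\N$. The constants $K_1,K_2,\rho$ below depend on neither $T$ nor
$x_0$. Since $X_t=\theta_*Z_t+W_{t-1}$, the cost in \eqref{eq:ols} at
$\theta_*+\Delta$ minus the cost at $\theta_*$ is
\[
L(\Delta)=Q-2J,\qquad Q=\sum_{t=1}^T|\Delta Z_t|^2,\qquad
J=\sum_{t=1}^TW_{t-1}^\top\Delta Z_t.
\]
The function $L$ is convex, $L(0)=0$ and $L(\hat\theta_T-\theta_*)\le0$. So if
$\|\hat\theta_T-\theta_*\|>\epsilon$, then $L\le0$ somewhere on the sphere
$\mathcal S=\{\Delta:\|\Delta\|=\epsilon\}$.

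\emph{One point of the sphere.} Fix $\Delta\in\mathcal S$ and put
$\gamma=1/(8\sigma^2)$. Assumption~\ref{as:noise} gives
$\E[e^{4\gamma u^\top W_{t-1}-\gamma|u|^2}]\le1$ for every $u$. As $W_{t-1}$ is
independent of $(Z_1,\dots,Z_t,W_0,\dots,W_{t-2})$, successive conditioning
yields
\begin{equation}\label{eq:mart}
\E[e^{4\gamma J-\gamma Q}]\le1.
\end{equation}
Let $\zeta$ be a top right singular vector of $\Delta$, so that
$|\Delta z|\ge\epsilon|\zeta^\top z|$ for all $z$. By Assumption~\ref{as:bmsb},
given $\mathcal F_j$, the sum $\sum_{i=1}^k(\zeta^\top Z_{j+i})^2$ is at least
$\lambda_{\min}(\Gamma_{\rm sb})$ with probability at least $p$. Hence
\[
\E\Bigl[e^{-\gamma\epsilon^2\sum_{i=1}^k(\zeta^\top Z_{j+i})^2}
\Bigm|\mathcal F_j\Bigr]
\le q:=1-p+pe^{-\gamma\epsilon^2\lambda_{\min}(\Gamma_{\rm sb})}\in(0,1).
\]
Conditioning block by block gives $\E[e^{-\gamma Q}]\le q^{\lfloor T/k\rfloor}$.
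Now $-\gamma L(\Delta)$ is the average of $4\gamma J-\gamma Q$ and $-\gamma Q$.
By Markov's inequality, Cauchy--Schwarz and \eqref{eq:mart},
\begin{equation}\label{eq:point}
P(L(\Delta)\le1)\le e^\gamma\,\E[e^{-\gamma L(\Delta)}]
\le e^\gamma q^{\lfloor T/k\rfloor/2}\le K_1\rho^T,
\end{equation}
where $K_1=e^\gamma q^{-1/2}$ and $\rho=q^{1/(2k)}<1$.

\emph{The whole sphere.} For $\Delta,\Delta'\in\mathcal S$,
\[
|L(\Delta)-L(\Delta')|\le\Lambda\|\Delta-\Delta'\|,\qquad
\Lambda:=2\sum_{t=1}^T|Z_t|\bigl(\epsilon|Z_t|+|W_{t-1}|\bigr).
\]
Since $\|A\|\le1$, we have
$|Z_t|\le|x_0|+U_{\max}+\sum_{i=0}^{t-2}(\|B\|U_{\max}+|W_i|)$. The $L^2$ norm
of $|Z_t|$ is therefore at most a constant times $(1+|x_0|)t$, and so
$\E[\epsilon\Lambda]\le K_2(1+|x_0|)^2T^3$.

Let $d=n(n+m)$ and $h\in(0,1]$. A maximal $h\epsilon$-separated subset of
$\mathcal S$ is an $h\epsilon$-net, and by comparing volumes it has at most
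$(1+2/h)^d\le(3/h)^d$ points. If $L\le0$ somewhere on $\mathcal S$, then either
$h\epsilon\Lambda>1$, or $L\le1$ at a point of the net. Markov's inequality and
\eqref{eq:point} give
\[
P(\|\hat\theta_T-\theta_*\|>\epsilon)
\le K_2(1+|x_0|)^2T^3h+(3/h)^dK_1\rho^T.
\]
For $h=\rho^{T/(d+1)}$, the right side is at most
$(K_2+3^dK_1)(1+|x_0|)^2T^3\rho^{T/(d+1)}$. Summing over $T\ge s$ proves the
claim for any positive $c<\ln(1/\rho)/(d+1)$.
\end{proof}

\subsection{Stability Bound}\label{sec:stab}

For $\theta=\theta_*$, a drift inequality like the next one appears in the proof
of \cite[Lemma~2]{source} and in \cite[(27)]{lei}. We prove it directly for all
nearby $\theta$.

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{as:reach} hold, and let $0<a<r<D/\|\Rs^\dagger\|$. There is
$\epsilon>0$ such that
\[
|F_\theta(x)|\le\max(|x|,r)-a
\qquad\text{whenever }x\in\R^n\text{ and }\|\theta-\theta_*\|\le\epsilon.
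\]
\end{lemma}

\begin{proof}
On the open set of matrices of full row rank, $M^\dagger=M^\top(MM^\top)^{-1}$.
Thus $g$ is continuous at $\theta_*$, with $\Rs g(\theta_*)=A^\kappa$ and
$\|g(\theta_*)\|\le\|\Rs^\dagger\|<D/r$. Choose $\epsilon$ so that, for
$\|\theta-\theta_*\|\le\epsilon$, the gain $G=g(\theta)$ satisfies
\[
\|G\|\le D/r,\qquad\|A^\kappa-\Rs G\|\le1-a/r.
\]
Put $y=\max(|x|,r)$ and $\alpha=D/\max(D,|Gx|)$. Then $r/y\le\alpha\le1$ and
$\sat_D(-Gx)=-\alpha Gx$, so
\[
F_\theta(x)=(1-\alpha)A^\kappa x+\alpha(A^\kappa-\Rs G)x.
\]
Hence $|F_\theta(x)|\le(1-\alpha)y+\alpha(1-a/r)y=y-a\alpha y/r\le y-a$.
\end{proof}

\begin{remark}
At this point \cite[Lemma~1]{source} asserts, under Assumption~\ref{as:reach},
that $\sat_D(-g(\theta)x)$ and $\sat_D(-g(\theta_*)x)$ differ by
$O(\|\theta-\theta_*\|)$ uniformly in $x$. Its proof needs $g(\theta_*)$ to be
injective, that is, $A$ to be invertible, and the assertion can fail otherwise.
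For $n=m=\kappa=1$, $\theta_*=[0,1]$, $\theta=[\epsilon,1]$ and $x=D/\epsilon$,
the two controls differ by $D$ for every $\epsilon>0$. Lemma~\ref{lem:drift}
needs no invertibility.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumption~\ref{as:level}, we can choose $a$ and $r$ with
$M_{\bar V}+M_{\bar W}<a<r<D/\|\Rs^\dagger\|$. Take $\epsilon$ from
Lemma~\ref{lem:drift}, and then $K$ and $c$ from Proposition~\ref{prop:est}. The
variables $\xi_\tau=|\bar V_\tau|+|\bar W_\tau|-a$ are i.i.d., and
\[
\lambda:=\E[e^{\xi_\tau}]=e^{M_{\bar V}+M_{\bar W}-a}\in(0,1).
\]
Given $x_0$ and $\delta$, put
$s=\lceil c^{-1}\ln(2K(1+|x_0|)^2/\delta)\rceil\in\N$. By
Proposition~\ref{prop:est}, the event
\[
\mathcal E=\{\|\bar\theta_\tau-\theta_*\|\le\epsilon\text{ for all }\tau\ge s\}
\]
has probability at least $1-\delta/2$.

We charge the first $s$ steps to the initial condition. Let $b=a+\|\Rs\|D$ and
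$H_\tau=|\bar X_\tau|+b\max(s-\tau,0)$. On $\mathcal E$,
\begin{equation}\label{eq:lindley}
H_{\tau+1}\le\max(H_\tau,r)+\xi_\tau\qquad\text{for all }\tau\in\N_0.
\end{equation}
For $\tau\ge s$, this follows from \eqref{eq:loop} and Lemma~\ref{lem:drift}.
For $\tau<s$, the bound $|F_\theta(x)|\le|x|+\|\Rs\|D$, valid for every
$\theta$, gives $|\bar X_{\tau+1}|\le|\bar X_\tau|+b+\xi_\tau$, while the second
term of $H_\tau$ drops by $b$.

Define, on the whole probability space,
\[
Y_0=e^{|x_0|+bs},\qquad Y_{\tau+1}=(Y_\tau+e^r)e^{\xi_\tau}.
\]
By \eqref{eq:lindley} and induction,
$e^{|\bar X_\tau|}\le e^{H_\tau}\le Y_\tau$ on $\mathcal E$. Since $Y_\tau$ is a
function of $\xi_0,\dots,\xi_{\tau-1}$, we have
$\E[Y_{\tau+1}]=\lambda(\E[Y_\tau]+e^r)$. Iterating and using the value of $s$,
\[
\E[Y_\tau]\le e^{|x_0|+bs}\lambda^\tau+\frac{\lambda e^r}{1-\lambda}
\le N_2(x_0)(2/\delta)^{N_1}\lambda^\tau+N_3,
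\]
where
\[
N_1=\frac bc,\qquad
N_2(x_0)=e^{|x_0|+b}\bigl(K(1+|x_0|)^2\bigr)^{b/c},\qquad
N_3=\frac{\lambda e^r}{1-\lambda}.
\]
For each $\tau$, Markov's inequality gives $Y_\tau\le(2/\delta)\E[Y_\tau]$ with
probability at least $1-\delta/2$. Intersecting this event with $\mathcal E$
and taking logarithms proves \eqref{eq:main}.
\end{proof}

\section{Conclusion}

Under Assumptions~\ref{as:noise}--\ref{as:bmsb}, the stability bound of
\cite{source} follows from a least squares estimate at one fixed accuracy, a
convex combination and a scalar recursion, whether or not $A$ is invertible.
The accuracy $\epsilon$ is obtained by continuity, which is all that
Theorem~\ref{thm:main} requires. We have not reproduced the explicit error rates
in the intermediate results of \cite{source}, and the saturation and small-ball
conditions remain hypotheses, as they are there.

\end{document}
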